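# The diameter of a primoid

Claude

*Autonomous unpublished manuscript*

The largest diameter of a duoid of fixed order $n$ on $k$ facets is known to grow like $k^{n-1}$. This paper treats the same question for primoids. The diameter is at most $n$ when $n\le 3$. For each fixed $n\ge 4$ its maximum is $\Theta(k^{n-3})$, and proper primoids attain this order. The upper bound needs only that every facet can be pivoted in at every vertex. If each such pivot can be made in at least $q$ ways, with $q\geq 1$ and $n\ge 2q+2$ fixed, the exponent is $n-2q-1$.

## 1. Introduction

Todd [11] formulated complementary pivoting in terms of two collections of $n$-subsets of a set of $k$ facets. In a primoid any facet can be pivoted into a vertex, and in a duoid any facet can be pivoted out. His algorithm walks in both at once. To obtain lower bounds on its running time he constructed duoids whose diameter is quadratic in $k-n$.

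The duoid question is now well understood for fixed $n$. Santos [9] observed that any connected collection of $n$-sets has diameter less than $\binom{k}{n-1}/(n-1)$. Criado and Santos [5] showed that proper duoids reach the order $k^{n-1}$. Criado and Newman [4] improved the constant, and Bohman and Newman [3] found it asymptotically. For unrestricted collections and large $k$, the exact maximum was determined by Glock, Parczyk, Rathke and Szabó [7]. Thus the requirement that every pivot out be possible costs only a constant factor.

We ask what the other requirement costs: how large can the diameter of a primoid of order $n$ be as $k$ grows? Duality does not reduce this to the results above, since it produces a duoid of order $k-n$. Dualizing Todd's construction gives a lower bound that does not grow with $k$. For polytopes, and for the abstract polytopes of Adler and Dantzig [1], no growth is possible, because two vertices can be joined inside the smallest face containing them. In the other direction, the bound of Santos gives $O(k^{n-1})$. So does the theorem of Newman and Rabinovich [8] that a primoid (a hypercut, in their terms) is $(k-n)$-connected. We know of no better bound in the literature, apart from the classification of proper semi-primoids of order three by Frankl and Füredi [6].

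The answer is that the exponent falls by exactly two. Let $\Delta(n,k)$ be the largest diameter of a primoid of order $n$ on $k$ facets. We prove that $\Delta(n,k)\le n$ for $n\le3$, and that for $n\ge4$

$$
(1-o(1))\,\frac{1}{(n-2)(n-3)}\binom{k}{n-3}\;\le\;\Delta(n,k)\;<\;\frac{156}{n-3}\binom{k}{n-3}.
$$

The upper bound holds for all $k\ge n$. The lower bound is for fixed $n$ and $k\to\infty$, and comes from proper primoids. In dual terms, for fixed $c\ge5$ the largest diameter of a $d$-dimensional pseudo-manifold without boundary on at most $d+c$ points is $\Theta(d^{\,c-4})$.

In Section 2 we give the definitions, including a parameter $q$ that counts the ways in which a pivot can be made. Section 3 contains examples which suggest the exponent.

In Section 4 we prove an exchange lemma, on which the diameter bounds rest, and settle the small orders. In Section 5 we bound the number of components of a semi-primoid. The bound is exact for order four.

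In Section 6 we prove the upper bound on the diameter. We rank the facets at random, show that there are few well-separated local minima, and show that the descent to one of them is short unless it ends unusually low.

Finally, in Section 7 we construct systems that attain the upper bound to within a constant factor, for each fixed $n$ and $q$.

## 2. Notation and definitions

Let $S$ be a set of $k$ elements, called *facets*, and let $\sigma_n$ be the collection of its $n$-subsets. We write $P\cup e\setminus f$ for $(P\cup\{e\})\setminus\{f\}$.

**Definition 2.1.** A *system* of order $n$ is a non-empty $\pi\subseteq\sigma_n$, and its members are its *vertices*. Two vertices are *adjacent* if they share exactly $n-1$ facets. Components, the distance $d(P,P')$ and the diameter refer to the resulting graph.

If $P\in\pi$, $e\notin P$, $f\in P$ and $P\cup e\setminus f\in\pi$, we say that $e$ *can displace* $f$ from $P$.

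**Definition 2.2.** Let $q\ge1$. A system $\pi$ is *$q$-complete* if, for every $P\in\pi$ and every $e\notin P$, the facet $e$ can displace at least $q$ facets from $P$. We say *complete* for $1$-complete.

Equivalently, an $(n+1)$-set that contains one vertex contains at least $q+1$.

**Definition 2.3** [11]. A system $\pi$ is a *semi-primoid* if each $(n+1)$-set contains an even number of its vertices. It is *proper* if this number is always $0$ or $2$. A *primoid* is a minimal semi-primoid. Replacing every vertex by its complement in $S$ gives *semi-duoids* and *duoids*.

Every semi-primoid is complete. The vertices inside an $(n+1)$-set are pairwise adjacent, so each component of a semi-primoid is a semi-primoid, and hence primoids are connected. Conversely, a connected proper semi-primoid is a primoid, since a semi-primoid contained in it is closed under its unique pivots.

Complementation preserves distances. It takes proper primoids of order $n$ to pseudo-manifolds without boundary of dimension $k-n-1$.

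## 3. Examples

**Example 3.1.** Let $|U|=n-q$. The $n$-sets containing $U$ form a $q$-complete system, which we call the *cone* with *core* $U$. For $q=1$ this is a simplicial primoid of [11].

Suppose a vertex of one cone is equal or adjacent to a vertex of another. Then the cores satisfy $|U\cup U'|\le n+1$, that is,

$$|U\cap U'|\ge n-2q-1. \tag{1}$$

So cones stay apart as long as no set of $n-2q-1$ facets lies in two cores. There is room for about $k^{n-2q-1}$ of them. General complete systems need not be built from cones, and our task is to show that they can do no better.

**Example 3.2.** Partition $S$ into $n$ non-empty classes, and take as vertices the sets meeting each class once. This is a proper primoid. Its diameter is the number of classes with more than one element.

**Example 3.3.** Many ways of pivoting *out* do not reduce the exponent. Given a connected system of order $n$, replace each facet by $q+1$ copies, and each vertex by all ways of choosing one copy of each of its facets. (This is a simplified form of the doubling in [5].) Every facet can now be pivoted out in at least $q$ ways. Forgetting which copies were chosen does not lengthen a path, so the diameter has not decreased.

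## 4. An exchange lemma and systems of small order

The following lemma brings two vertices closer together by pivoting in both.

**Lemma 4.1.** *Let $\pi$ be $q$-complete and $X\subseteq S$. Let $T\cup A$ and $T'\cup B$ be vertices, where $T,T'$ are disjoint from $X$, and $A,B$ are different subsets of $X$ of the same size with $|A\cap B|<2q$. Suppose that no neighbour of either vertex has more than $|A|$ facets in $X$.*

*Then there are $A',B'\subseteq X$ with $|A'\cap B'|=|A\cap B|+1$ such that $T\cup A'$ and $T'\cup B'$ are vertices within distance one of $T\cup A$ and $T'\cup B$ respectively.*

**Proof.** Choose $e\in B\setminus A$ and $f\in A\setminus B$. If $e$ displaced a facet of $T$ from $T\cup A$, the result would have $|A|+1$ facets in $X$. So $e$ can displace at least $q$ facets of $A$. Likewise $f$ can displace at least $q$ facets of $B$ from $T'\cup B$.

If $e$ can displace some $g\in A\setminus B$, take $A'=A\cup e\setminus g$ and $B'=B$. Proceed symmetrically if $f$ can displace a facet of $B\setminus A$.

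Otherwise both sets of displaceable facets lie in $A\cap B$. Since $|A\cap B|<2q$, they have a common member $g$. Take $A'=A\cup e\setminus g$ and $B'=B\cup f\setminus g$. The intersection loses $g$ and gains $e$ and $f$. ∎

**Theorem 4.2.** *A $q$-complete system of order $n\le 2q+1$ is connected and has diameter at most $2n-1$. A complete system of order $n\le3$ has diameter at most $n$.*

**Proof.** Apply Lemma 4.1 with $X=S$ and $T=T'=\emptyset$. It can be used whenever the two current vertices share at most $n-2\le 2q-1$ facets. After at most $n-1$ applications they are equal or adjacent. This proves the first statement.

Now let $q=1$ and take vertices $P,P'$. For $n=1$ there is nothing to prove. For $n=2$ and $P\cap P'=\emptyset$, pivoting a facet of $P'$ into $P$ gives a neighbour of $P'$.

Let $n=3$. If $P$ and $P'$ meet, at most one application of the lemma is needed, so $d(P,P')\le3$. Suppose they are disjoint. For $e\in P'$ choose a facet $\varphi(e)$ that $e$ can displace from $P$, and for $f\in P$ choose a facet $\psi(f)$ that $f$ can displace from $P'$. Of the nine pairs $(e,f)$, at most six have $f=\varphi(e)$ or $e=\psi(f)$. For any other pair, $P\cup e\setminus\varphi(e)$ and $P'\cup f\setminus\psi(f)$ both contain $e$ and $f$. Hence $d(P,P')\le3$. ∎

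By Example 3.2, $\Delta(n,k)=n$ when $n\le3$ and $k\ge2n$.

## 5. The number of components

A proper semi-primoid splits uniquely into disjoint primoids, namely its components. Counting them gives the simplest appearance of the exponent $n-3$.

**Theorem 5.1.** *A complete system of order $n\ge4$ has at most $\binom{k-2}{n-3}/(n-2)$ components. For $n=4$ and every $k\ge4$, some proper semi-primoid has exactly $\lfloor (k-2)/2\rfloor$ components.*

**Proof.** Let $S=\{1,\dots,k\}$. In each component choose a vertex whose facets have the least sum. At such a vertex a facet can displace only smaller facets. In particular the vertex contains $1$. Call its $n-2$ largest facets its *upper part*; this is a subset of $\{3,\dots,k\}$.

It suffices to show that no $(n-3)$-set $W$ lies in the upper parts of two chosen vertices. Suppose that

$$P=W\cup\{1,a,b\},\qquad P'=W\cup\{1,a',b'\}$$

are such vertices, with $a$ and $a'$ their second smallest facets. They are not adjacent, so $a,b,a',b'$ are distinct. Assume $a<a'$.

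From $P'$ the facet $a$ can displace only $1$. So $Q=W\cup\{a,a',b'\}$ is a neighbour of $P'$.

Since $a'$ is smaller than every facet of $W$, it displaces one of $1,a,b$ from $P$. If it displaces $a$ or $b$, the result is adjacent to $P'$. If it displaces $1$, the result is adjacent to $Q$. Either way $P$ and $P'$ lie in one component, a contradiction.

For $n=4$ and $1\le i\le (k-2)/2$, let $\pi_i$ be the primoid of Example 3.2 with classes

$$\{1,\dots,2i-1\},\quad\{2i\},\quad\{2i+1\},\quad\{2i+2,\dots,k\}.$$

If $i<j$, the last class of $\pi_i$ and the first class of $\pi_j$ cover $S$. So a vertex of $\pi_i$ and a vertex of $\pi_j$ share at most two facets, and no $5$-set contains both. The union of the $\pi_i$ is therefore a proper semi-primoid, and they are its components. ∎

For each fixed $n\ge4$ the bound has the right order. Choose greedily $\Omega(k^{n-3})$ sets of size $n-1$, any two sharing fewer than $n-3$ facets. By (1), their cones are the components of a proper semi-primoid.

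## 6. A bound on the diameter

Theorem 5.1 says nothing about the distance from a vertex to the chosen vertex of its component. To control distances we use local minima and a random order.

Throughout this section $\pi$ is $q$-complete of order $n\ge 2q+2$, and

$$m=n-2q-1,\qquad \rho=\frac{2q+1}{2q+2}.$$

**Definition 6.1.** Fix a *ranking*, that is, a bijection from $S$ to $\{1,\dots,k\}$. The *height* $h(P)$ of a vertex is the rank of its $(2q+1)$-st lowest facet. The vertex $P$ is a *sink* if $h(Q)\ge h(P)$ for every vertex $Q$ with $d(P,Q)\le2q$.

Exactly $m+1$ facets of $P$ have rank at least $h(P)$. A *key* of $P$ is an $m$-subset of these that includes the facet of rank $h(P)$.

Every vertex has $m$ keys, and each key determines the height of the vertex.

**Lemma 6.2.** *Two sinks with a common key are at distance at most $4q+1$.*

**Proof.** Let $W$ be a key of the sinks $P$ and $P'$, and let $h$ be their common height. Let $X$ be the set of facets of rank less than $h$. Write $P=T\cup A$ and $P'=T'\cup B$, where $A=P\cap X$ and $B=P'\cap X$. Then $|A|=|B|=2q$ and $W\subseteq T\cap T'$.

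A vertex has height at least $h$ exactly when it has at most $2q$ facets in $X$. So this holds for every vertex within distance $2q$ of $P$ or $P'$.

Apply Lemma 4.1 repeatedly until the two subsets of $X$ coincide. At most $2q$ applications are needed. Before the $i$-th, the current vertices are within distance $i-1$ of $P$ and $P'$, so their neighbours satisfy the hypothesis of the lemma.

We end with vertices $T\cup C$ and $T'\cup C$, within distance $2q$ of $P$ and $P'$ respectively. They share the $n-1$ facets of $W\cup C$, so they are equal or adjacent. ∎

We next describe how to pass from a vertex $P$ to a sink. Let $u_j$ be the least height of a vertex within distance $2qj$ of $P$. Let $J$ be the first $j\ge0$ with $u_{j+1}=u_j$. Any vertex of height $u_J$ within distance $2qJ$ of $P$ is a sink.

The next lemma says that a long descent tends to end at a very low sink. Its proof is a backwards analysis in the sense of Seidel [10].

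**Lemma 6.3.** *For every vertex $P$, if the ranking is chosen uniformly at random, then*

$$\mathbb E\big[u_J\,\rho^{-J}\big]\le\frac{(2q+1)(k+1)}{n+1}.$$

**Proof.** In a random ranking of $\ell$ objects, the $i$-th lowest of $s$ specified objects has expected rank $i(\ell+1)/(s+1)$. Hence the right-hand side equals $\mathbb E[u_0]$.

Put $Z_j=u_{\min(j,J)}\,\rho^{-\min(j,J)}$. Since $J\le k$, it is enough to show that $\mathbb E[Z_{j+1}]\le \mathbb E[Z_j]$ for all $j$. The two variables agree when $J\le j$. So it is enough to show, for each $u$, that $u_{j+1}$ has conditional expectation at most $\rho u$ given the event

$$u_0>u_1>\dots>u_j=u>u_{j+1}. \tag{2}$$

Reveal which facet receives each of the ranks $u,u+1,\dots,k$. Let $X$ be the set of the other $u-1$ facets. For every vertex, the revealed data determine whether its height is less than $u$ and, if not, what the height is. They therefore determine whether (2) occurs.

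If it does, some vertex within distance $2q(j+1)$ of $P$ has at least $2q+1$ facets in $X$. Using only the revealed data, select such a vertex and $2q+1$ of these facets. The ranking of $X$ is still uniform, so the highest rank among the selected facets has expectation $\rho u$. This rank is at least $u_{j+1}$. ∎

**Theorem 6.4.** *Let $\pi$ be a $q$-complete system of order $n\ge2q+2$ on $k$ facets, and let $m=n-2q-1$. Every component of $\pi$ has diameter less than*

$$\frac{156\,q^3}{m}\binom km.$$

**Proof.** Let $P_0,\dots,P_D$ be a shortest path between its ends, and put

$$\Lambda=\frac{2(2q+1)(k+1)}{n+1}.$$

Given a ranking, let $J_t$ be the value of $J$ for $P_t$. Let $M_t$ be a sink obtained from $P_t$ as above, so that $d(P_t,M_t)\le 2qJ_t$. Call $t$ *good* if $h(M_t)\rho^{-J_t}\le\Lambda$.

By Lemma 6.3 and Markov's inequality, each $t$ is good with probability at least $1/2$. Fix a ranking for which at least $(D+1)/2$ indices are good. We count the pairs $(t,W)$ with $t$ good and $W$ a key of $M_t$. There are at least $m(D+1)/2$ of them.

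For an $m$-set $W$, let $\mu(W)$ be the least rank in $W$. Let $j(W)$ be the number of integers $j\ge1$ with $\mu(W)\le\Lambda\rho^j$. If $(t,W)$ is counted, then $h(M_t)=\mu(W)$, and so $J_t\le j(W)$. If $(t',W)$ is also counted, Lemma 6.2 gives

$$|t-t'|=d(P_t,P_{t'})\le 4q\,j(W)+4q+1.$$

Thus $W$ occurs in at most $4q\,j(W)+4q+2$ pairs.

For $y>0$, the number of $m$-sets with $\mu(W)\le y$ is at most $y\binom{k-1}{m-1}=\frac{ym}{k}\binom km$. Also $\sum_{j\ge1}\rho^j=2q+1$, and $\Lambda m/k\le2(2q+1)$ because $(k+1)m\le k(n+1)$. Therefore

$$\sum_W j(W)\le\sum_{j\ge1}\frac{\Lambda\rho^j m}{k}\binom km\le2(2q+1)^2\binom km .$$

Comparing the two counts,

$$\frac{m(D+1)}2\le\big(8q(2q+1)^2+4q+2\big)\binom km\le78\,q^3\binom km. \qquad ∎$$

Taking $q=1$ gives the upper bound on $\Delta(n,k)$ stated in Section 1. Neither parity nor uniqueness of pivots was used.

## 7. Primoids of large diameter

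We now arrange the cones of Example 3.1 in a long chain. Their cores will be consecutive stretches of a single sequence of facets.

**Definition 7.1.** Let $w>m\ge1$. In a sequence $x_1,\dots,x_N$ of facets, a *window* is a set of $w$ consecutive positions. The sequence is *$(w,m)$-separated* if the terms in each window are distinct, and no two different $m$-sets of positions, each lying in some window, carry the same set of facets.

**Lemma 7.2.** *Fix $w>m\ge1$ and let $k\to\infty$.*

(a) *There are $(w,m)$-separated sequences of length $\Omega(k^m)$.*

(b) *If $w=m+2$, there are such sequences of length at least $(1-o(1))\binom km\big/\binom{m+1}2$.*

**Proof.** (a) We combine the cyclic colouring of [5] with the use of the local lemma in [4]. Take disjoint sets $S_0,\dots,S_{2w-1}$ of $a=\lfloor k/(2w)\rfloor$ facets each. Choose the $x_i$ independently, with $x_i$ uniform in $S_{i\bmod 2w}$. The terms in a window are then distinct.

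Suppose that two different $m$-sets of positions, each in a window, carry the same facets. Their positions agree modulo $2w$, and differences within either set are less than $w$ in absolute value. So one set is a translate of the other by a non-zero multiple of $2w$.

Each such pair is disjoint, and carries the same facets with probability $a^{-m}$. A position lies in fewer than $4^w$ of the $m$-sets in question, and each of these has fewer than $N$ translates. So each bad event is independent of the collection of all but at most $2m4^wN$ others. By the Lovász local lemma [2], all bad events can be avoided when $4\cdot 2m4^wN\cdot a^{-m}\le1$.

(b) For $m=1$, list each facet once. For $m\ge2$ this is the result of the mapping process of Bohman and Newman [3, Section 4, Lemma 8], with their $d$ equal to $m$. They map the boundary of the straight $(m+1)$-dimensional corridor on $N\ge(1-o(1))k^m/\big(m!\binom{m+1}2\big)$ points into the complete complex on $k$ points, without repeating an $(m-1)$-dimensional face. These faces are exactly the $m$-subsets of $m+2$ consecutive positions. ∎

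Given a $(w,m)$-separated sequence, put $L=N-w+1$ and $U_i=\{x_i,\dots,x_{i+w-1}\}$ for $1\le i\le L$.

**Lemma 7.3.** *If $|i-j|\le w-m$, then $|U_i\cap U_j|=w-|i-j|$. Otherwise $|U_i\cap U_j|<m$.*

**Proof.** The common positions of the two windows give $|U_i\cap U_j|\ge w-|i-j|$. Suppose $|U_i\cap U_j|\ge m$. Every $m$-subset of $U_i\cap U_j$ occupies the same set of positions in both windows. So every common facet occurs at a common position, and $|U_i\cap U_j|=w-|i-j|$. Both statements follow. ∎

**Theorem 7.4.** *Fix $q\ge1$ and $n\ge2q+2$. As $k\to\infty$, the largest diameter of a connected $q$-complete system of order $n$ on $k$ facets is $\Theta(k^{n-2q-1})$.*

**Proof.** The upper bound is Theorem 6.4. For the lower bound, use Lemma 7.2(a) with $w=n-q$ and $m=n-2q-1$. Let $\pi$ be the union of the cones with cores $U_1,\dots,U_L$.

A union of $q$-complete systems is $q$-complete. Each cone is connected, and consecutive cones share a vertex since $|U_i\cup U_{i+1}|=w+1\le n$. So $\pi$ is connected.

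If equal or adjacent vertices contain $U_i$ and $U_j$, then (1) and Lemma 7.3 give $|i-j|\le q+1$. A path from the first cone to the last therefore has length at least $(L-1)/(q+1)$. ∎

For $q=1$ this union need not be a semi-primoid. Replacing it by a symmetric difference gives a semi-primoid, and even makes all pivots unique.

**Theorem 7.5.** *Fix $n\ge4$. As $k\to\infty$, there are proper primoids of order $n$ on $k$ facets with diameter at least*

$$(1-o(1))\,\frac1{(n-2)(n-3)}\binom k{n-3}.$$

**Proof.** Use Lemma 7.2(b) with $w=n-1$ and $m=n-3$. Let $\pi$ consist of the $n$-sets that contain an odd number of the $U_i$.

We first show that $\pi$ is a proper semi-primoid. Let $|V|=n+1$ and $I=\{i:U_i\subseteq V\}$. Two cores inside $V$ share at least $n-3$ facets, so their indices differ by at most two. Moreover $U_{i+1}\subseteq U_i\cup U_{i+2}$. Hence $I$ is empty or consists of at most three consecutive integers.

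Regard the pairs $V\setminus U_i$, for $i\in I$, as the edges of a graph on $V$. Then $V\setminus e\in\pi$ exactly when $e$ has odd degree. By Lemma 7.3, edges with consecutive indices share exactly one end, and edges whose indices differ by two are disjoint. So the edges, if there are any, form a path. Thus $V$ contains $0$ or $2$ vertices of $\pi$.

Next we show that $\pi$ is connected. Every vertex contains some $U_i$, and the vertices containing a given $U_i$ are pairwise adjacent. For $i<L$ choose a facet $z$ outside $U_{i-1}\cup U_i\cup U_{i+1}\cup U_{i+2}$, ignoring undefined terms. This is possible for $k\ge n+3$.

By Lemma 7.3, the only other cores that $U_i\cup z$ could contain are $U_{i-1}$ and $U_{i+1}$, and the choice of $z$ excludes these. So $U_i\cup z\in\pi$, and likewise $U_{i+1}\cup z\in\pi$. These two vertices are adjacent. It follows that $\pi$ is connected, and is therefore a proper primoid.

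Finally, $\pi$ is contained in the union of the cones, and has vertices in the first cone and in the last. As in Theorem 7.4, its diameter is at least $(L-1)/2$. Since $L\ge(1-o(1))\binom k{n-3}\big/\binom{n-2}2$, the result follows. ∎

In [3] the same sequence gives a long duoid of order $n-2$, formed from subsets of the windows. Here supersets of the windows give a primoid of order $n$, and Theorem 6.4 shows that the gap of two cannot be closed by any other construction.

**Corollary 7.6.** *For fixed $c\ge5$ and $d\to\infty$, the largest diameter of a $d$-dimensional pseudo-manifold without boundary on at most $d+c$ points is $\Theta(d^{\,c-4})$. On at most $d+4$ points the diameter is at most three.*

**Proof.** Take complements in a set of $k=d+c$ points, so that $n=c-1$. Apply Theorems 6.4 and 7.5, or Theorem 4.2 when $c=4$. ∎

These bounds also bear on the completion of incomplete pivoting structures. The method of [11, Section 7] embeds a system of order $n$ in a semi-primoid of order $n+1$ on $k+2$ facets. For fixed $n\ge3$ the original system can have diameter of order $k^{n-1}$, while every component of the completion has diameter $O(k^{n-2})$. In that case the artificial vertices must create shortcuts. The same is true of any embedding in a complete system that has $O(k)$ facets and order less than $n+2$.

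We have not found the leading constant in $\Delta(n,k)$. For fixed $n\geq 4$ and large $k$, our two bounds differ by a factor proportional to $n$.
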